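\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\title{The Error-Correction Boundary of Modulated\\ Dense Oscillatory Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the largest load at which memory-independent modulation lets a dense Winfree network correct errors. For every interaction order $m\ge3$ there is a sharp boundary at $M_*=\frac{m-1}{2\,m!}N^{m-1}\log_2N$. Below it, with high probability, one fixed pulse of the natural frequencies carries every binary query to a nearest stored pattern. Above it, no modulation lowers the error rate of a noisy query. Error correction thus extends across the whole mixed phase, a factor of order $\ln^2N$ beyond the classical error-free capacity. For the exponential model, a pulse attains the Shannon limit. The proof has two parts: Hebbian couplings determine their patterns up to the counting bound, and frequency modulation can execute any gauge-covariant retrieval rule.
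\end{abstract}

\section{Introduction}

An associative memory on $N$ units holds $M$ binary patterns and must return one of them when shown a corrupted copy. The Hopfield network~\cite{hopfield} does this without error for order $N/\ln N$ random patterns~\cite{mceliece}. Hebbian couplings of order $m$ raise the error-free load to order $N^{m-1}/\ln N$~\cite{baldi,krotov}, and order $N^{m-1}$ is possible if a small fraction of wrong bits is tolerated~\cite{newman}. Exponential interactions store exponentially many patterns~\cite{demircigil}.

Oscillator networks have a further resource, since their dynamics can be modulated by fields that do not depend on the memories. Nishikawa \textit{et al.}~\cite{nishikawa} used a second harmonic to stabilize stored patterns. Liu and Li~\cite{liuli} recently introduced dense Winfree networks, the gradient flows of
\[
E_\xi(\theta)=-\sum_{\mu=1}^MF\Big(\sum_{p=1}^N\xi_p^\mu\cos\theta_p\Big),
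\]
with $F(x)=x^m/(mN^{m-1})$ (the \textit{polynomial model}) or $F(x)=e^{x-N}$ (the \textit{exponential model}). The memory task $\xi$ is a uniformly random $N\times M$ sign matrix, and a pattern $\sigma$ is encoded by the state $\theta^\sigma$ with $\cos\theta^\sigma_p=\sigma_p$. From local stability they derived a ferromagnetic phase, a mixed phase (MP) and a spin-glass phase (SG), and they designed auxiliary fields for the first two. In the polynomial model the MP extends to loads of order $N^{m-1}\ln N$. However, their guarantees cover flipped bits only for $M\ll N^{m-1}/\ln N$. At higher loads the query must already have all its signs correct. This leaves open whether modulation can enlarge the range in which errors are corrected.

In this work, we show that it can and find the exact limit. It suffices to modulate the natural frequencies:
\begin{equation}\label{eq:flow}
\dot\theta_p=\omega_p(t)-\frac{\partial E_\xi}{\partial\theta_p}-\epsilon\sin\theta_p\cos\theta_p .
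\end{equation}
The last term is the baseline field of~\cite{liuli}, with any $\epsilon=\epsilon(N)>0$. A \textit{pulse} is a piecewise constant function $\omega(t)$ of finite duration that depends neither on the task nor on the state. We say that a pulse \textit{retrieves} $\xi$ with accuracy $\zeta$ if it carries every state with $\min_p|\cos\theta_p|\ge\zeta$ to within $\zeta$ of a stored pattern at minimal Hamming distance from $\sgn\cos\theta$. For even $m$, negatives of stored patterns count as stored. A \textit{$\chi$-query} is the target $\xi^1$ with each bit flipped independently with a fixed probability $\chi\in(0,\frac12)$. Throughout, $\log=\log_2$ and $h$ is the binary entropy.

\begin{theorem}\label{thm:poly}
Fix $m\ge3$ and $\delta>0$, consider the polynomial model, and put
\[
M_*=\frac{m-1}{2\,m!}\,N^{m-1}\log N .
\]
\textup{(a)} If $M\le(1-\delta)M_*$, then for any $\zeta=\zeta(N)>0$ there is a pulse that retrieves $\xi$ with accuracy $\zeta$ with probability $1-o(1)$.

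\noindent\textup{(b)} If $M\ge(1+\delta)M_*$, then every estimate of $\xi^1$ computed from the function $E_\xi$ and a $\chi$-query has at least $(\chi-o(1))N$ wrong bits on average.
\end{theorem}

\begin{theorem}\label{thm:exp}
In the exponential model the conclusion of Theorem~\ref{thm:poly}(a) holds for every $M$. For $M=\lfloor\alpha^N\rfloor$ with $1<\alpha<2$, the pulse returns a $\chi$-query to its target with probability $1-o(1)$ if $\alpha<2^{1-h(\chi)}$. If $\alpha>2^{1-h(\chi)}$, every estimate computed from $E_\xi$ and the query is wrong with probability $1-o(1)$.
\end{theorem}

Below the boundary, the binary basins are the full Voronoi cells and no spurious binary memory survives the pulse. If $\epsilon$ makes the stored patterns linearly stable and $\zeta$ is small, the undriven flow then converges to the pattern exactly. The converses cover all memory-independent auxiliary fields, whether static, time-dependent or based on feedback. Table~\ref{tab} compares the boundaries. For $m\ge4$, $M_*$ exceeds the MP--SG boundary of~\cite{liuli}. Both theorems are existence results, and we do not bound the duration or amplitude of the pulse.

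\begin{table}[tbp]\centering
\caption{Asymptotic loads $M(N)$}\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccc}\toprule
Model & Flips covered in \cite{liuli} & MP$\to$SG \cite{liuli} & Error-correction boundary\\\midrule
Polynomial & $\ll\frac{N^{m-1}}{\ln N}$ & $\frac{12N^{m-1}\ln N}{(2m-3)!!\pi^2}$ & $\frac{(m-1)N^{m-1}\log_2N}{2\,m!}$\\
Exponential & $(1.964\,e^{-4\chi})^N$ & $1.964^N$ & $2^{(1-h(\chi))N}$\\\bottomrule
\end{tabular}
\end{table}

The first part of the proof is a uniqueness theorem for tensor decomposition. Generic complex components are identifiable up to the dimension count, about $N^{m-1}/m!$~\cite{cov}, and polynomial-time algorithms for random components reach about $N^{3/2}$ when $m=3$~\cite{mss}. For sign vectors, results on Reed--Muller codes give uniqueness for about the square root of the counting bound~\cite{asw,kp}; see~\cite{kt,luh} for matrices. The load $M_*$ is the counting bound itself. Its logarithm has the same origin as in coin weighing~\cite{er}.

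The second part uses the Lie-algebraic method of ensemble control~\cite{lk,abs}. Open-loop forcing has been used to stabilize synchronized clusters~\cite{qin} and to program oscillatory memories~\cite{hi}. In the latter scheme the forcing carries the memories, whereas here one pulse serves almost all tasks.

\section{Phase-transition boundaries}

The mechanism behind $M_*$ is a balance of information. Each of the $\binom Nm$ couplings fluctuates on the scale $\sqrt M$ and holds about $\frac12\log M$ bits, while the patterns contain $NM$ bits. The two amounts agree at $M_*$. We must show that the Hebbian rule wastes none of this room.

For $a\in\{\pm1\}^n$ write $a_S=\prod_{i\in S}a_i$ and $\phi_j(a)=(a_S)_{|S|=j}$. The couplings of an $n\times k$ task are $C(\xi)=\sum_\mu\phi_m(\xi^\mu)$. For a set $U$ of rows, $A_U$ is the matrix with columns $\phi_{m-1}(\xi^\mu|_U)$. If $x$ is a row of $\xi$ outside $U$, then $A_Ux$ is a part of $C(\xi)$. The \textit{class} of $\xi$ is its orbit under column permutations and, for even $m$, column sign changes. A \textit{replica} is a conditionally independent copy of $\xi$ given $C(\xi)$. Entropies are in bits, $c$ and $K$ are positive constants depending only on fixed parameters, and integer parts are omitted.

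\begin{theorem}\label{thm:info}
Fix $m\ge3$ and $\delta>0$. \textup{(a)} If $M\le(1-\delta)M_*$, the class of $\xi$ can be computed from $C(\xi)$ with error probability $o(1)$. \textup{(b)} If $M\ge(1+\delta)M_*$, then $I(\xi^1;E_\xi)=o(N)$ in the polynomial model.
\end{theorem}

We first treat a single unknown row, which is a linear problem. We then show that the residual entropy of the task cannot grow along the curves $k\propto n^{m-1}$ below the boundary, so that it is $o(NM_*)$. Finally we drive this residual entropy to zero.

\subsection{A single row}

Let $\mathcal S$ be a family of $q$-subsets of $[n]$. For $t\in(\mathbb R/\mathbb Z)^{\mathcal S}$ put $f_t(a)=\sum_St_Sa_S$ and
\[
\beta(t)=\sup_P\big|\E\,\ee(f_t(a)+P(a))\big|,\qquad \ee(x)=e^{2\pi ix},
\]
where $a$ is uniform and $P$ ranges over real polynomials of degree less than $q$. The next lemma extends to polynomials a coordinatewise phase comparison of Rao and Yehudayoff~\cite{ry}.

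\begin{lemma}\label{lem:bias}
Fix $q\ge1$ and $\varepsilon>0$. For large $n$ and $1\le\lambda\le cn$,
\[
\vol\{t:\beta(t)\ge e^{-\lambda}\}\le V(\lambda):=K^{n^q}(\lambda/n^q)^{(|\mathcal S|-\varepsilon n^q)/2}.
\]
\end{lemma}

\begin{proof}
We also prove, by induction on $q\ge0$, that
\begin{equation}\label{eq:bohr}
\vol\{t:\E_\nu|\varphi\,\ee(f_t)-1|^2\le\lambda\}\le V(\lambda)\qquad(0<\lambda\le c)
\end{equation}
for every unimodular function $\varphi$ and every law $\nu$ on the cube with density at most $e^{cn}$. For $q=0$ and $\mathcal S=\{\emptyset\}$, any two such $t$ satisfy $|\ee(t)-\ee(t')|\le2\sqrt\lambda$, which suffices. The empty family is trivial.

Let $q\ge1$ and fix $\nu,\varphi$. Write $f_t=\sum_ja_jg_j$, where $g_j$ has the coefficients $t^{(j)}=(t_S)_{\max S=j}$. Consider the martingale
\[
\mathcal M_j=\E_\nu[\varphi\,\ee(f_t)\mid a_1,\dots,a_j]=\ee\Big(\sum_{i\le j}a_ig_i\Big)G_j .
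\]
The function $G_j$ involves only the $t^{(i)}$ with $i>j$. Let $G_j^\pm$ be its values at $a_j=\pm1$, let $v_j$ be the product of the two conditional probabilities of $a_j$ given $a_1,\dots,a_{j-1}$, and put $r_j=v_j\max|G_j^\pm|^2$. Since $|z-w|\ge\frac12\max(|z|,|w|)\,\big|z/|z|-w/|w|\big|$,
\begin{equation}\label{eq:incr}
\E_\nu|\mathcal M_j-\mathcal M_{j-1}|^2=\E_\nu\, v_j|\ee(2g_j)G_j^+-G_j^-|^2\ge\tfrac14\,d_j\,\E_\nu r_j .
\end{equation}
Here $d_j=\E_{\nu_j}|\varphi_j\ee(2g_j)-1|^2$, the law $\nu_j$ is proportional to $r_j\nu$, and $\varphi_j$ is the relative phase of $G_j^+$ and $G_j^-$. Both $\nu_j$ and $\varphi_j$ involve only the $t^{(i)}$ with $i>j$.

Let $c'$ be the constant in \eqref{eq:bohr} for $(q-1,\varepsilon/2)$. Call $j$ good if $\nu_j$ has density at most $e^{c'n}$ and $d_j\le128\lambda/(\varepsilon n)$. The set of $t$ with at most $\varepsilon n/2$ bad indices has volume at most $V(\lambda)$. Indeed, fix the set of good indices, integrate over $t^{(1)},t^{(2)},\dots$ in this order, and apply \eqref{eq:bohr} in degree $q-1$ at each good index. Doubling preserves Haar measure, and the bad indices account for at most $\varepsilon n^q/2$ coefficients. It remains to count the bad indices in the two situations.

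In \eqref{eq:bohr}, the chain rule and Pinsker's inequality give $\sum_j(\frac14-\E_\nu v_j)\le cn/2$. Also $\max|G_j^\pm|\ge|\mathcal M_{j-1}|$ and $\E_\nu|\mathcal M_{j-1}|^2\ge1-\lambda$. For small $c$, all but $\varepsilon n/4$ indices therefore have $\E_\nu r_j\ge\frac16$. The increments \eqref{eq:incr} sum to at most $\lambda$, so all but $\varepsilon n/4$ of these indices are good.

For the lemma, let $\nu$ be uniform and $\varphi=\ee(P)$, and suppose $|\mathcal M_0|\ge e^{-\lambda}/2$. The numbers $s_j=\E|\mathcal M_j|^2$ increase to $1$, and $\E r_j\ge s_j/4$. Thus $\nu_j$ has density at most $4e^{2\lambda}$. By \eqref{eq:incr}, $\sum_jd_j\le16\ln(1/s_0)\le64\lambda$, so again at most $\varepsilon n/2$ indices are bad. Finally, the functions $\ee(P)$ have a uniform $e^{-\lambda}/2$-net of size $(Ke^\lambda n^q)^{qn^{q-1}}\le K^{n^q}$.
\end{proof}

Suppose $q\ge2$ and $|\mathcal S|\asymp n^q$. Taking $\lambda=cn$ and $\lambda=\ln n$ gives, respectively,
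\begin{align}
\textstyle\int\beta^k&\le\exp(-c\min\{nk,n^q\ln n\}) &&(k\ge1),\label{eq:sparse}\\
\textstyle\int\beta^k&\le n^{-(q/2-o(1))|\mathcal S|} &&(k\ge\varepsilon n^q\ln n).\label{eq:dense}
\end{align}
Let $A$ have independent columns distributed as $(a_S)_{S\in\mathcal S}$. By Fourier inversion and H\"older's inequality, $\PP(Aw=0)\le\int\beta^k$ for every integer vector $w$ with $k$ nonzero entries. This has two consequences.

First, let $q=m-1$ and $n\asymp N$, and let $w$ have $k$ independent entries, each uniform on a set of $2^j$ integers, with $j$ fixed. Then
\begin{equation}\label{eq:linear}
H(Aw\mid A)=jk-o(M_*)\qquad\text{if }\ jk\le(1-\varepsilon)\tfrac{m-1}2|\mathcal S|\log N .
\end{equation}
Indeed, by \eqref{eq:dense} and a union bound over the $2^{jk}$ candidates, with probability $1-o(1)$ all candidates with image $Aw$ differ from $w$ in $o(M_*)$ places.

Second, fix a small $\varepsilon_0$, and let $(1-\varepsilon_0)N\le n\le N$ and $k\le M_*$. Call an $n\times k$ task \textit{regular} if it has the following two properties.
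\begin{itemize}
\item[(R1)] Any two columns have inner product at most $n/2$ in absolute value.
\item[(R2)] Let $I\subset[n]$ be an interval with $|I|\ge\sqrt N$, and let $U\subset I$ with $|U|\ge(1-\varepsilon_0)|I|$. Then $A_Uw\ne0$ for every nonzero $w\in\{0,\pm1,\pm2\}^k$, provided that $I=[n]$ or that $w$ has at most $\varepsilon_0(|I|/N)^mM_*$ nonzero entries.
\end{itemize}
A task is regular with probability at least $1-e^{-c\sqrt N}$. Property (R1) follows from Hoeffding's inequality. In (R2) there are at most $2^{h(\varepsilon_0)|I|}(4eM_*/i)^i$ pairs $(U,w)$ with $i$ nonzero entries, and \eqref{eq:sparse} handles the sparse $w$ when $\varepsilon_0$ is small. For the other $w$, \eqref{eq:dense} gives probability at most $2^{-(m-1/2)M_*}$, which outweighs the $2^N5^{M_*}$ choices.

\subsection{The residual entropy}

We argue by induction on the degree in the unknown patterns. Let $1\le j\le m$. Give each uniform pattern $a^\mu\in\{\pm1\}^n$ a known label $\psi^\mu\in\{\pm1\}^R$, the tensor product of $m-j$ independent uniform sign vectors of lengths $\asymp N$. Put
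\[
T=\sum_{\mu\le k}\psi^\mu\otimes\phi_j(a^\mu),\qquad \Phi(n,k)=H(a^1,\dots,a^k\mid T,\psi).
\]
For $j=m$ we have $R=1$ and $T=C$.

\begin{proposition}\label{prop}
If $n\asymp N$, $k\asymp M_*$ and $nk\le(1-\varepsilon)\frac{m-1}2R\binom nj\log N$, then $\Phi(n,k)=o(NM_*)$.
\end{proposition}

\begin{proof}
For $j=1$, apply \eqref{eq:linear} to each row. Let $j\ge2$, and let $A$ have columns $\psi^\mu\otimes\phi_{j-1}(a^\mu)$. The hypothesis implies
\begin{equation}\label{eq:sub}
jk\le(1-\varepsilon)\tfrac{m-1}2R\tbinom n{j-1}\log N .
\end{equation}
Adding a uniform row $x$ gives $\Phi(n+1,k)-\Phi(n,k)=k-H(Ax\mid T,\psi)$. Also $\Phi(n,k)-\Phi(n,k-1)=H(a^1\mid T,\psi)$ increases with $k$, so $\Phi$ is convex in $k$. We claim that for each fixed $\gamma\in(0,1)$,
\begin{equation}\label{eq:key}
H(Ax\mid T,\psi)\ge(1-\gamma)k+(j-1)\frac kn\,D_\gamma-o(M_*),\qquad D_\gamma=\frac{\Phi(n,k)-\Phi(n,k-\gamma k)}{\gamma k}.
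\end{equation}

\textit{Decoupling.} We use a form of pinning~\cite{montanari}. Fix an integer $Q$ and split the first $\gamma k$ columns into $4^Q$ equal cells. Let $A'$ consist of the other columns of $A$. A \textit{probe} $\Omega$ draws fresh sign vectors $w,x_0,\dots,x_{j-1}$ and records $w$, the sum $\sum_\mu w_\mu A^\mu$ over each cell, and the vectors $X_i=A'x_i$. Its entropy is $O_Q(M_*)$.

Let $\mathcal F_r$ consist of $T$, $\psi$ and $r$ independent probes. The quantities
\[
I(\Omega_{r+1};\Omega_{r+2}\mid\mathcal F_r)=H(\Omega_{r+1}\mid\mathcal F_r)-H(\Omega_{r+2}\mid\mathcal F_{r+1})
\]
telescope, so one with $r\le\sqrt N$ is $o(M_*)$. Fix this $r$, take a new probe, and let $\tilde H$ denote entropy given $\mathcal F_r$ and the new $w$. The part of the probe belonging to a union of cells and the rest of the probe use independent signs. They are therefore distributed like parts of two different probes, and their mutual information given $(\mathcal F_r,w)$ is $o(M_*)$. If $W$ is a function of the first part and $U,V$ are functions of the rest, we get the entropic triangle inequality (cf.~\cite{tao})
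\begin{equation}\label{eq:tri}
\tilde H(U+W)+\tilde H(V-W)\ge\tilde H(U+V,U+W)\ge\tilde H(U+V)+\tilde H(W)-o(M_*).
\end{equation}

Let $u(s)$ be the value of $\tilde H$ on the sum over $s$ cells. By symmetry it depends neither on the cells chosen nor on signs attached to them. By near independence, $u$ is nondecreasing up to $o(M_*)$. It is $O(M_*)$ uniformly in $Q$. Hence some $s=4^i<4^Q$ satisfies $u(4s)-u(s)\le O(M_*/Q)$. Put $u=u(s)$, and let $Z_1,\dots,Z_4$ be the sums over four disjoint blocks of $s$ cells.

\textit{The entropy supplied by the new row.} We use binary expansion, as in Bukh's bound for sums of dilates~\cite{bukh}. Let $H_i=\tilde H(X_0+2X_1+\dots+2^{i-1}X_{i-1}+Z_1)$ and $Y=X_1+2X_2+\dots+2^{i-1}X_i$. Apply \eqref{eq:tri} with $(U,V,W)$ equal to $(2Y,\,X_0+Z_1,\,2Z_2)$, then $(X_0,\,Z_1-2Z_2,\,Z_3)$, then $(Z_1-Z_2-Z_3,\,-Z_2,\,Z_4)$. Up to $o(M_*)$,
\begin{align*}
H_{i+1}&\le H_i+\tilde H(X_0+Z_1-2Z_2)-u,\\
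\tilde H(X_0+Z_1-2Z_2)&\le H_1+\tilde H(Z_1-2Z_2-Z_3)-u,\\
\tilde H(Z_1-2Z_2-Z_3)&\le u(4s)+u(2s)-u .
\end{align*}
Thus $H_j\le jH_1-(j-1)u+O(M_*/Q)$. On the other hand, the entries of $\sum_{i<j}2^ix_i$ are uniform on $2^j$ integers. Conditioning on all patterns and using \eqref{eq:linear} and \eqref{eq:sub} gives $H_j\ge j(1-\gamma)k-o(M_*)$. Now take $x=(w,x_0)$ and condition on the cells outside the first block. By near independence,
\begin{equation}\label{eq:half}
H(Ax\mid T,\psi)\ge H_1-o(M_*)\ge(1-\gamma)k+\tfrac{j-1}j\,u-O(M_*/Q).
\end{equation}

\textit{The entropy supplied by the old rows.} Let $B$ be the set of columns in the first block. Take $r'=\lceil n|B|/(jk)\rceil\asymp N$ copies of $Z_1$ with independent known signs. Together they form a model of degree $j-1$ on $|B|$ patterns, whose labels have one more factor, of length $r'$. By \eqref{eq:sub} the induction hypothesis applies, so the copies determine $a^B=(a^\mu)_{\mu\in B}$ up to $o(NM_*)$ bits. The probes in $\mathcal F_r$ also carry $o(NM_*)$ bits. By subadditivity and convexity,
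\[
r'u+o(NM_*)\ge H(a^B\mid T,\psi)=\Phi(n,k)-\Phi(n,k-|B|)\ge|B|D_\gamma .
\]
Hence $u\ge(jk/n)D_\gamma-o(M_*)$. Inserting this in \eqref{eq:half} and letting $Q\to\infty$ proves \eqref{eq:key}.

\textit{Integration.} The functions $\Phi(yN,zM_*)/(NM_*)$, interpolated linearly, are uniformly Lipschitz on bounded sets. Pass to a subsequence on which they converge to $f(y,z)$ and $R/N^{m-j}$ converges. Then $0\le f\le yz$, and the hypothesis describes a region $0<z<bY$, where $Y=y^{j-1}$ and $b$ is a constant. Since \eqref{eq:key} holds along every admissible sequence $(n,k)$, it is uniform on compact subsets of this region. Almost everywhere there,
\[
\partial_yf\le\gamma z-(j-1)\frac{f(y,z)-f(y,z-\gamma z)}{\gamma y}.
\]
Letting $\gamma\to0$ gives $y\,\partial_yf+(j-1)z\,\partial_zf\le0$. So for almost every $b'<b$, the function $f(y,b'y^{j-1})$ is nonincreasing in $y$. It is nonnegative and tends to $0$ as $y\to0$. Hence $f=0$ throughout the region.
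\end{proof}

\subsection{Exact identification}

Two kinds of ambiguity remain. A replica may contain patterns far from all true patterns, or small distortions of true patterns. We treat them in turn. Fix a sufficiently small $\rho>0$, with $8\sqrt\rho\le\varepsilon_0$. Call a vector \textit{far} from a matrix $\eta$ if its Hamming distance from every $\pm\eta^\mu$ exceeds $\rho N$.

Let $n\ge N/2$, $s\ge\sqrt N$ and $n'=n+4s\le N$. For $a\in\{\pm1\}^{n'}$, let $\bar a$ consist of $a_1,\dots,a_n$ and the $s$ sums $a_{n+2l-1}+a_{n+2l}$, $l\le s$. For matrices the bar acts on each column.

\begin{lemma}\label{lem:far}
There is $\delta_0>0$ with the following property for large $N$. Let $a\in\{\pm1\}^{n'}$ and $\eta\in\{\pm1\}^{n'\times k}$, $k\le M_*$, each be uniform, and let the rows of $(\eta,a)$ be exchangeable. Let $\mathcal E$ be an event on which $a$ is far from $\eta$. Suppose that $\PP(\mathcal E)\ge2^{-\delta_0s}$ and that the law of $(\eta,a)$ given $\mathcal E$ is invariant under permutations of the last $4s$ rows. Then $H(\bar a\mid\bar\eta,\mathcal E)>\delta_0s$.
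\end{lemma}

\begin{proof}
Suppose not, and condition on $\mathcal E$ until the last step. Write $(x_i,y_i)$ for the $i$th row of $(\eta,a)$, and $(x_l^+,y_l^+)$ for the sum of rows $n+2l-1$ and $n+2l$. Put $\mathcal G=(\bar\eta,\bar a)$. The \textit{deficiency} of a set of rows of $\eta$ is the expected relative entropy of their law given $\mathcal G$ from the uniform law. The last $2s$ rows have deficiency at most $\log(1/\PP(\mathcal E))+H(\bar a\mid\bar\eta)\le2\delta_0s$. By superadditivity and symmetry, any two of them have deficiency at most $2\delta_0$.

Let $\pi$ be the law of a sum of two independent uniform rows, and put
\[
b_l=H(x_l^+,y_l^+\mid\text{the first $n$ rows and the earlier sums})+\E\log\pi(x_l^+).
\]
By exchangeability $b_l$ is nonincreasing. By Gibbs' inequality $b_1+\dots+b_s\le H(\bar a\mid\bar\eta)$, so $b_{s+1}\le\delta_0$. With the deficiency bound this gives $H(y^+_{s+1}\mid x^+_{s+1},\mathcal G)\le3\delta_0$. Hence there is a function $g$, depending on $\mathcal G$, such that any two of the last $2s$ rows satisfy $y_i+y_{i'}=g(x_i+x_{i'})$ except with probability $3\delta_0$.

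Add the last row to $\mathcal G$, which raises the total deficiency by at most $1$. Put $f(x)=\sgn(g(x+x_{n'})-y_{n'})$, with $\sgn0=1$. For the other $2s-1$ rows, the identities $y_i=f(x_i)$ and $f(x_i)+f(x_{i'})=g(x_i+x_{i'})$ each fail with probability $O(\delta_0)$. By Pinsker's inequality, the second fails with probability $O(\sqrt{\delta_0})$ for fresh uniform $x,x'$. Exchange a uniformly random set of coordinates between $x$ and $x'$. This gives another uniform pair $\tilde x,\tilde x'$ with the same sum. In terms of the Fourier--Walsh coefficients of $f$,
\[
\E\sum_{S\ne\emptyset}(4-2^{3-|S|})\hat f(S)^2=\E\big(f(x)+f(x')-f(\tilde x)-f(\tilde x')\big)^2=O(\sqrt{\delta_0}).
\]
The Friedgut--Kalai--Naor theorem~\cite{fkn} states that every Boolean function differs from a constant or a signed coordinate on a fraction $O(\sum_{|S|\ge2}\hat f(S)^2)$ of the cube. Apply it, followed by the inequalities of Pinsker and Markov. With conditional probability at least $\frac12$, the vector $a$ agrees with one of $\pm\mathbf1,\pm\eta^1,\dots,\pm\eta^k$ in all but $O(\sqrt{\delta_0})s$ of the last $2s$ places.

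Now remove the conditioning. The vector $a$ is within $\rho N$ of $\pm\mathbf1$ with probability at most $e^{-cN}$. All rows are exchangeable, so Hoeffding's inequality for sampling without replacement gives $\PP(\mathcal E)/2\le e^{-cN}+(2k+2)e^{-c\rho^2s}$. This is a contradiction for small $\delta_0$.
\end{proof}

\begin{lemma}\label{lem:near}
Let $(1-\varepsilon_0)N\le n\le N$ and $k\le M_*$. With probability at least $1-e^{-cN}$, an $n\times k$ task $\xi$ has the following property for all $\eta$ and $\kappa\ge0$. Suppose that $C(\eta)=C(\xi)$ and that, for all but $\kappa$ indices, $\eta^\mu$ is within $\rho N$ of $\xi^\mu$ or, when $m$ is odd, of $-\xi^\mu$. Then all but $2\sqrt\rho N$ rows of $\eta$ differ from the corresponding rows of $\xi$ in at most $K_0\kappa$ places, where $K_0$ is a constant.
\end{lemma}

\begin{proof}
Call the three kinds of column exceptional, near and reversed. Delete the at most $\sqrt\rho N$ rows in which more than $\sqrt\rho M_*$ near columns are flipped, and work on the set $U$ of remaining rows. The \textit{signature} of a near column is $v^\mu=(\xi^\mu-\eta^\mu)/2$. A \textit{type} specifies $U$, the kind and flipped positions of every column, and the signatures. Let $W$ be the total number of nonzero signature entries. Following Hal\'asz~\cite{halasz}, extract successively $\ell=M_*/N$ disjoint, possibly empty, linearly independent families of signatures, each as large as possible subject to having at most $N/4$ members. Let $\tau$ be their total size and $\tau'$ the number of reversed columns.

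\textit{The probability of a type.} The task agrees with the signatures on their supports with probability $2^{-W}$. Given this, the columns remain independent and $\eta$ is a function of $\xi$. Fourier inversion bounds the probability of equal couplings by $\int\prod_\mu\beta_\mu(t)\,dt$, where $\beta_\mu(t)=|\E\,\ee(t\cdot(\phi_m(\xi^\mu)-\phi_m(\eta^\mu)))|$.

Consider one family, and choose a set $J$ of rows on which it forms a nonsingular square matrix. For a column of the family, fix its entries in $J$. At least $N/2$ unflipped entries remain free. The phase has degree at most $m-1$ in them, with leading coefficients $2\sum_iv_i^\mu t_{S\cup\{i\}}$ for $|S|=m-1$. By nonsingularity these coefficients are independent and uniform over all $S$ and all $\mu$ in the family. By \eqref{eq:sparse}, a family of size $d$ thus satisfies $\int\prod_\mu\beta_\mu^\ell\le e^{-cN\ell d}$. H\"older's inequality over the $\ell$ families bounds the Fourier integral by $e^{-cN\tau}$.

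For a reversed column, the phase has degree $m$ in the flipped entries, with leading coefficients $2t_S$. H\"older's inequality and \eqref{eq:sparse} bound the same integral by $e^{-cN\tau'}$. A type therefore occurs with probability at most $2^{-W}e^{-cN(\tau+\tau')}$, where $c$ does not depend on $\rho$.

\textit{The number of types.} Let $\rho'$ denote quantities that tend to $0$ with $\rho$. The set $U$, each reversed column and each extracted column can be chosen in $e^{\rho'N}$ ways, and each exceptional column in $e^N$ ways. If the last family has $N/4$ members, then $\tau\ge M_*/5$, and all signatures together can be chosen in $e^{\rho'N\tau}$ ways. Otherwise the remaining signatures lie in the span of the last family, which has size $d\le\tau/\ell$. They are then determined by their entries in $d$ rows. Each such row has at most $\sqrt\rho M_*$ nonzero entries, giving $e^{\rho'M_*d}\le e^{\rho'N\tau}$ choices. In all there are at most $\exp(N\kappa+\rho'N(1+\tau+\tau'))$ types with given $\kappa,\tau,\tau'$.

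If $W+N\tau'>KN\kappa$, then $\tau+\tau'\ge1$. For small $\rho$ and large $K$, all such types have total probability at most $e^{-cN}$. Otherwise $\xi$ and $\eta$ differ in at most $(K+1)N\kappa$ entries on $U$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}(a)]
For an $n\times k$ task let $L(n,k)=-\log\PP(\text{class of }\xi\mid C(\xi))$. Put $\gamma=1/(20m)$. Let
\[
N^{1/2-m}\le\lambda=o(1),\qquad\varepsilon=\lambda^\gamma,\qquad s=\varepsilon N,\qquad\kappa_0=\lambda^{1-4\gamma}M_* .
\]
Suppose that $n\ge(1-\varepsilon_0)N$, $n'=n+4s\le N$, $M_*/2\le k\le M_*$ and $\PP(L(n,k)>\lambda NM_*)\le p$. We claim that for some $k'\in[k-\varepsilon M_*,k]$:
\begin{itemize}
\item[(i)] if $\kappa_0\ge1$, then $\PP(L(n',k')>\lambda^{1+\gamma}NM_*)\le p+\varepsilon$;
\item[(ii)] if $\kappa_0<1$, a replica of an $n'\times k'$ task lies in its class with probability at least $1-p-\varepsilon$.
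\end{itemize}

Take an $n'\times k$ task. Let $\mathcal A$ be the event that its first $n$ rows form a regular task with $L\le\lambda NM_*$. For the first $i$ columns, let $\bar C_i$ consist of the couplings among the first $n$ rows and the vectors $A_{[n]}(x_{n+2l-1}+x_{n+2l})$, $l\le s$, where the $x$'s are rows of the task. This is a sum of functions of the $\bar\xi^\mu$. For even $m$ we identify $\bar\xi^\mu$ with its negative. Put $\ell_i=-\log\big(i\,\PP(\bar\xi^i\mid\bar C_i)\big)$. By Bayes' rule the sum telescopes:
\[
\ell_1+\dots+\ell_k=-\log\big(k!\,\PP(\bar\xi\mid\bar C_k)\big).
\]
On $\mathcal A$ the columns are distinct, and by (R2) the first $n$ rows and $\bar C_k$ determine the row sums. So on $\mathcal A$ this sum equals $\bar L=-\log\PP(\text{class of the first $n$ rows}\mid\bar C_k)$. Since $\bar C_k$ includes the couplings of those rows, $\E\,2^{\bar L-L}\le1$.

The negative parts of the $\ell_i$ have exponentially small mean. Indeed, $2^{-\ell_i}$ is a conditional expected multiplicity, so it is at most $1+i\,\PP(\text{some column repeats}\mid\bar C_i)$. It follows that $\sum_i\E[\max(\ell_i,0)1_{\mathcal A}]\le2\lambda NM_*$. Choose $k'\in[k-\varepsilon M_*,k]$ whose term is at most $3\lambda N/\varepsilon$.

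From now on let $\xi$ denote the first $k'$ columns, and let $\eta$ be a replica of this task. Apply Lemma~\ref{lem:far} to $a=\xi^{k'}$ and $\mathcal E=\mathcal A\cap\{a\text{ is far from }\eta\}$. Since $\bar C_{k'}$ is a function of $\bar\eta$, Gibbs' inequality gives $H(\bar a\mid\bar\eta,\mathcal E)\le\E[\ell_{k'}\mid\mathcal E]+\log(2k')$. Hence $\PP(\mathcal E)\le K\lambda/\varepsilon^2$. The event $\mathcal A$ is symmetric in the columns. By Markov's inequality, outside an event of probability $p+K\varepsilon^2$, at most $\kappa_0$ columns of $\xi$ are far from $\eta$, both matrices are regular, and Lemma~\ref{lem:near} applies to $\xi$.

By (R1), the other columns of $\xi$ are matched to distinct columns of $\eta$. Rearrange $\eta$ accordingly within its class. By Lemma~\ref{lem:near}, all but $2\sqrt\rho N$ of its rows are \textit{light}, meaning that they differ from those of $\xi$ in at most $K_0\lfloor\kappa_0\rfloor$ places. If $\kappa_0<1$, then (R2) gives $\eta=\xi$. This proves (ii).

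For (i) we count the possible $\eta$ given $\xi$. Some interval $I$ of length $n_0=\lambda^{1/(2m)}N\ge\sqrt N$ contains a set $U$ of at least $(1-\varepsilon_0)n_0$ light rows. The data $I$, $U$ and $\eta|_U$ determine $\eta$. To see this, note that $2K_0\kappa_0\le\varepsilon_0(n_0/N)^mM_*$. By the sparse case of (R2), two candidates with the same data agree on every row that is light for both. By the case $I=[n']$, they then agree everywhere. The data take
\[
O\big(n_0\kappa_0\log(1/\lambda)\big)=O\big(\lambda^{1+6\gamma}\log(1/\lambda)\,NM_*\big)\le\Lambda/2
\]
bits, where $\Lambda=\lambda^{1+\gamma}NM_*$. The bound $\kappa_0\ge1$ implies $\lambda^{1+\gamma}\ge M_*^{-1-6\gamma}\ge N^{1/2-m}$, and so $\Lambda\ge\sqrt N$. The probability that the class of $\eta$ is among these candidates and has conditional probability below $2^{-\Lambda}$ is at most $2^{-\Lambda/2}$. As $\eta$ is itself a uniform task, (i) follows.

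We may assume $\delta<\frac12$. Start from $k=(1-\delta/2)M_*$ and $n=(1-\varepsilon_1)N$, with a constant $\varepsilon_1\le\varepsilon_0$ so small that Proposition~\ref{prop} applies. Then $\E L=o(NM_*)$, so the claim applies with some $\lambda=o(1)$ and $p=o(1)$. Iterate (i) until (ii) applies. The successive values of $\varepsilon$ have sum $o(1)$. We end with $n\le N$ and $k\ge M$ for which the couplings determine the class with error probability $o(1)$. A decoder for $M$ patterns can add $k-M$ random patterns of its own and so recover the first $n$ rows. By (R2) these determine the remaining rows.
\end{proof}

\subsection{Beyond the boundary}

\begin{proof}[Proof of Theorems~\ref{thm:info}(b) and~\ref{thm:poly}(b)]
We use an area argument of the kind familiar from coding theory~\cite{kudekar}. Let $G(k)$ be the entropy of the function $E_\xi$ with $k$ patterns. This function is a sum of independent terms, so $G(k)-G(k-1)=I(\xi^1;E_\xi)$ is nonincreasing in $k$. It is determined by the binomial variables $\sum_\mu\xi_S^\mu$ with $|S|\le m$. Each has entropy at most $\frac12\log k+O(1)$, so $G((1+\delta)M_*)\le(1+o(1))NM_*$.

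Conversely, $E_\xi$ determines $C(\xi)$. Proposition~\ref{prop} therefore gives $G((1-\varepsilon)M_*)\ge(1-\varepsilon-o(1))NM_*$ for every $\varepsilon>0$. By concavity, $I(\xi^1;E_\xi)\le(\varepsilon+o(1))N/\delta$ for all $M\ge(1+\delta)M_*$. This proves Theorem~\ref{thm:info}(b).

A $\chi$-query $\sigma$ is independent of $E_\xi$ given $\xi^1$. Hence
\[
H(\xi^1\mid\sigma,E_\xi)\ge H(\xi^1\mid\sigma)-I(\xi^1;E_\xi)=Nh(\chi)-o(N).
\]
If an estimate has mean error fraction $\chi'$, Fano's inequality for each bit bounds the left side by $Nh(\chi')$. Thus $\chi'\ge\chi-o(1)$.
\end{proof}

For the exponential model the boundary comes from Shannon's random coding argument. The target lies at distance $(\chi+o(1))N$ from the query. Given this distance, the number of other stored patterns at least as close is binomial with mean $(\alpha2^{h(\chi)-1+o(1)})^N$. If $\alpha<2^{1-h(\chi)}$, the target is therefore the unique nearest pattern with probability $1-o(1)$. If $2^{1-h(\chi)}<\alpha<2$, then with probability $1-o(1)$ the target is stored only once and exponentially many stored patterns are at least as close. Its conditional probability given the query and the unordered patterns is then $o(1)$. This proves the converse in Theorem~\ref{thm:exp}.

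\section{Modulation}

The couplings contain enough information for retrieval, and we now show that the network can use it. Let $\mathcal V$ be the family of all $m$-subsets of $[N]$ in the polynomial model, and of all nonempty subsets in the exponential model. Write $C=(C_S)_{S\in\mathcal V}$, where $C_S=\sum_\mu\xi_S^\mu$. A \textit{retrieval rule} assigns a pattern $\mathcal R(C,\sigma)$ to the couplings and a binary query. It is \textit{gauge-covariant} if
\[
\mathcal R\big((g_SC_S)_S,\,g\sigma\big)=g\,\mathcal R(C,\sigma)\qquad\text{for all }g\in\{\pm1\}^N,
\]
with products taken coordinatewise. Call a task \textit{connected} if every pair of oscillators lies in some $S\in\mathcal V$ with $C_S\ne0$.

\begin{theorem}\label{thm:control}
Fix $N$, $M$, $\epsilon>0$, $\zeta>0$ and a gauge-covariant rule $\mathcal R$. There is a pulse that, for every connected task and every $\sigma$, carries all states with $\min_p\sigma_p\cos\theta_p\ge\zeta$ to within $\zeta$ of $\theta^{\mathcal R(C,\sigma)}$.
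\end{theorem}

\begin{proof}
Take one copy of the torus for each of the finitely many connected tasks. A pulse acts on all copies at once. Let $\mathcal T$ be the uniform closure of the maps that pulses produce. It is closed under composition. It contains the forward flow of the undriven field $V$ in \eqref{eq:flow}, and short strong pulses show that it contains all translations.

Call a smooth vector field \textit{available} if its forward flow lies in $\mathcal T$. By the Lie--Trotter formula, the available fields form a convex cone. This cone is closed in $C^1$ and invariant under translations. By the commutator formula for flows, the fields $W$ for which both $\pm W$ are available form a Lie algebra $\mathfrak L$. It contains the constant fields.

For every nonnegative trigonometric polynomial $P$, the convolution $V*P$ is available. Since $V$ is a gradient, it has mean zero, so adding a constant to $P$ does not change $V*P$. Hence $V*P\in\mathfrak L$ for every real trigonometric polynomial $P$. This lets us select single Fourier modes of the potential $E_\xi-\frac\epsilon2\sum_p\cos^2\theta_p$. At a frequency in $\{0,\pm1\}^N$ with support $S\in\mathcal V$, the Fourier coefficient is $C_S$ times a nonzero number independent of the task. At the frequencies $\pm2e_p$ it is negative and independent of the task. Thus $\mathfrak L$ contains
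\[
\sin2\theta_p\,\partial_p\qquad\text{and}\qquad C_S\nabla\prod_{p\in S}\cos(\theta_p+\varphi_p)\quad(S\in\mathcal V,\ \varphi\in\mathbb R^S).
\]

Put $u_S=C_S\sigma_S$. For distinct $p,q\in S$, the three fields
\[
\tfrac12\sin2\theta_p\,\partial_p,\qquad -C_S\nabla\prod_{i\in S}\cos\theta_i,\qquad C_S\nabla\Big(\sin\theta_p\sin\theta_q\prod_{i\in S\setminus\{p,q\}}\cos\theta_i\Big)
\]
vanish at every binary state $\theta^\sigma$. Their Jacobians there are $e_pe_p^{\top}$, $u_S\sum_{i\in S}e_ie_i^{\top}$ and $u_S(e_pe_q^{\top}+e_qe_p^{\top})$. Taking the bracket of $W$ with one of them multiplies $W(\theta^\sigma)$ by the corresponding Jacobian.

Let $\mathcal P_p$ be the space of functions $f(\xi,\sigma)$ for which some $W\in\mathfrak L$ takes the value $fe_p$ at all binary states. It contains $1$. The brackets above give $u_S\mathcal P_p\subset\mathcal P_q$ whenever $p,q\in S$, including $p=q$. Therefore every positive power of $w_{pq}=\sum_{S\ni p,q}u_S^2$ maps $\mathcal P_p$ into $\mathcal P_q$. By connectedness $w_{pq}$ takes finitely many values, all positive, so $1$ is a linear combination of these powers. Hence all the spaces $\mathcal P_p$ coincide, and they are closed under multiplication by every $u_S$. Since $u=(u_S)$ has finite range, they contain all functions of $u$.

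Covariance gives $\sigma\mathcal R(C,\sigma)=\mathcal R(u,\mathbf1)$. So there is $W\in\mathfrak L$ with $W(\theta^\sigma)=-\sigma\mathcal R(C,\sigma)$ for all connected tasks and all $\sigma$. We turn this small force into a decision, as in a parametron~\cite{goto}. Let $Y=-\sum_p\sin2\theta_p\,\partial_p$, and compose four maps of $\mathcal T$:
\begin{enumerate}
\item Follow $Y$ for a long time, which brings the state close to $\theta^\sigma$.
\item Follow $W$ for a short time $t$.
\item Translate every phase by $\pi/2$.
\item Follow $Y$ for a long time.
\end{enumerate}
Starting from $\theta^\sigma$, steps 2 and 3 give $\theta_p=\theta_p^\sigma+\pi/2-t\sigma_p\mathcal R_p+O(t^2)$. For small $t$, step 4 sends this phase toward $\theta^\sigma_p$ if $\mathcal R_p=\sigma_p$, and toward $\theta_p^\sigma+\pi$ otherwise. Choose $t$, then the duration of step 4, then that of step 1, so that the final error is below $\zeta/2$. A pulse that approximates the composition within $\zeta/2$ proves the theorem.
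\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:poly}(a) and~\ref{thm:exp}]
A random task is connected with probability $1-o(1)$. Indeed, fix an $(m-1)$-set $S$ containing $p$ and $q$, taking $m=3$ in the exponential model. The couplings $C_{S\cup\{i\}}$, $i\notin S$, are independent, and each vanishes with probability at most $\frac12$. A union bound over $p,q$ applies.

In the polynomial model, use the following rule. If some class has conditional probability above $\frac12$ given $C$, return its stored pattern nearest to $\sigma$, breaking ties by the lexicographic order of the sets of flipped positions. Otherwise return $\sigma$. This rule is gauge-covariant. By Theorem~\ref{thm:info}(a), it selects the true class with probability $1-o(1)$. In the exponential model, $M$ and the $C_S$ determine the unordered patterns by Fourier inversion on the cube, and we use the same nearest-pattern rule. Theorem~\ref{thm:control} supplies the pulse in both cases. The statements about $\chi$-queries were proved at the end of Section~2.
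\end{proof}

\section{Circuit implementation}

Frequency modulation leaves the memory array of the circuit in~\cite{liuli} unchanged. Write $x_p=\cos\theta_p$ and $y_p=\sin\theta_p$ for the two voltages of a state cell, and $A_p^{\rm tot}=\sum_\mu\xi_p^\mu F'(\sum_i\xi_i^\mu x_i)+\epsilon x_p$ for its input. Equation~\eqref{eq:flow} becomes
\[
\dot x_p=y_p^2A_p^{\rm tot}-\omega_p(t)y_p,\qquad \dot y_p=-x_py_pA_p^{\rm tot}+\omega_p(t)x_p .
\]
Each cell needs two more multipliers and a waveform that is fixed before the memories are written.

The cost lies in that waveform. Our construction uses nested commutators and interpolation over all possible couplings, so it gives no practical bound on duration, amplitude or precision. Theorems~\ref{thm:poly} and~\ref{thm:exp} settle what an ideal modulated circuit can achieve. How much of the mixed phase can be reached with waveforms of polynomial complexity remains open.

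\begingroup\small
\begin{thebibliography}{99}
\bibitem{hopfield} J.~J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA}, 79:2554--2558, 1982.
\bibitem{mceliece} R.~J. McEliece, E.~C. Posner, E.~R. Rodemich, and S.~S. Venkatesh. The capacity of the Hopfield associative memory. \emph{IEEE Trans. Inf. Theory}, 33:461--482, 1987.
\bibitem{baldi} P.~Baldi and S.~S. Venkatesh. Number of stable points for spin-glasses and neural networks of higher orders. \emph{Phys. Rev. Lett.}, 58:913--916, 1987.
\bibitem{krotov} D.~Krotov and J.~J. Hopfield. Dense associative memory for pattern recognition. In \emph{Advances in Neural Information Processing Systems 29}, 2016.
\bibitem{newman} C.~M. Newman. Memory capacity in neural network models: rigorous lower bounds. \emph{Neural Networks}, 1:223--238, 1988.
\bibitem{demircigil} M.~Demircigil, J.~Heusel, M.~L\"owe, S.~Upgang, and F.~Vermet. On a model of associative memory with huge storage capacity. \emph{J. Stat. Phys.}, 168:288--299, 2017.
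\bibitem{nishikawa} T.~Nishikawa, Y.-C. Lai, and F.~C. Hoppensteadt. Capacity of oscillatory associative-memory networks with error-free retrieval. \emph{Phys. Rev. Lett.}, 92:108101, 2004.
\bibitem{liuli} S.~Liu and Z.~Li. Phase transitions and modulation in dense oscillatory associative memories. arXiv:2609.14389, 2026.
\bibitem{cov} L.~Chiantini, G.~Ottaviani, and N.~Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. \emph{Trans. Amer. Math. Soc.}, 369:4021--4042, 2017.
\bibitem{mss} T.~Ma, J.~Shi, and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. In \emph{FOCS}, 2016.
\bibitem{asw} E.~Abbe, A.~Shpilka, and A.~Wigderson. Reed--Muller codes for random erasures and errors. arXiv:1411.4590, 2014.
\bibitem{kp} S.~Kopparty and A.~Potukuchi. Syndrome decoding of Reed--Muller codes and tensor decomposition over finite fields. arXiv:1712.06039, 2017.
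\bibitem{kt} R.~Kueng and J.~A. Tropp. Binary component decomposition part I: the positive-semidefinite case. arXiv:1907.13603, 2019.
\bibitem{luh} K.~Luh. Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858, 2026.
\bibitem{er} P.~Erd\H{o}s and A.~R\'enyi. On two problems of information theory. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 8:229--243, 1963.
\bibitem{lk} J.-S. Li and N.~Khaneja. Control of inhomogeneous quantum ensembles. \emph{Phys. Rev. A}, 73:030302, 2006.
\bibitem{abs} A.~Agrachev, Yu.~Baryshnikov, and A.~Sarychev. Ensemble controllability by Lie algebraic methods. arXiv:1603.07133, 2016.
\bibitem{qin} Y.~Qin, A.~M. Nobili, D.~S. Bassett, and F.~Pasqualetti. Vibrational stabilization of cluster synchronization in oscillator networks. arXiv:2308.07302, 2023.
\bibitem{hi} F.~C. Hoppensteadt and E.~M. Izhikevich. Oscillatory neurocomputers with dynamic connectivity. \emph{Phys. Rev. Lett.}, 82:2983--2986, 1999.
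\bibitem{ry} A.~Rao and A.~Yehudayoff. Anti-concentration in most directions. arXiv:1811.06510, 2018.
\bibitem{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19:385--403, 2008.
\bibitem{tao} T.~Tao. Sumset and inverse sumset theory for Shannon entropy. \emph{Combin. Probab. Comput.}, 19:603--639, 2010.
\bibitem{bukh} B.~Bukh. Sums of dilates. \emph{Combin. Probab. Comput.}, 17:627--639, 2008.
\bibitem{fkn} E.~Friedgut, G.~Kalai, and A.~Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.}, 29:427--437, 2002.
\bibitem{halasz} G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 8:197--211, 1977.
\bibitem{kudekar} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke. Reed--Muller codes achieve capacity on erasure channels. \emph{IEEE Trans. Inf. Theory}, 63:4298--4316, 2017.
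\bibitem{goto} E.~Goto. The parametron, a digital computing element which utilizes parametric oscillation. \emph{Proc. IRE}, 47:1304--1316, 1959.
\end{thebibliography}
\endgroup
\end{document}
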